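\documentclass[conference]{IEEEtran}

\usepackage{amsfonts, amssymb, amsmath, amsthm, mathtools}
\usepackage{cite}

\newcommand{\UI}{\operatorname{UI}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\indep}{\perp\!\!\!\!\perp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Superadditivity Is the Only Law of\\Markov-Based Unique Information}
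\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gurushankar, Venkatesh and Grover defined the unique information $\UI$ of a source $(M,X,Y)$ as the largest $I(T;X)$ over variables $T$ that are computed from $M$ and are independent of $Y$. They conjectured that it adds over independent sources.
We determine, up to arbitrarily small error, every way in which it can behave on a finite range of products. A function $u$ on $\{0,\dots,N\}^k$ is a limit of functions $\UI(P_1^{\otimes n_1}\otimes\dots\otimes P_k^{\otimes n_k})$ of finite sources if and only if it is non-negative and superadditive.
We also show that the failure of additivity can involve all of the information in a source. For every $n$ and $\epsilon>0$ there is a source with $X=M$ for which $n$ copies have unique information at most $\epsilon$, while $N>n$ copies have at least $(1-\epsilon)(N-n)H(M)$. This growth is the fastest possible.
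\end{abstract}

\section{Introduction}

Suppose that a record $M$ is to be turned into a released variable $T$. The release should be informative about a variable $X$ and exactly independent of a protected attribute $Y$. Records usually come in batches, and the designer may process a batch jointly. How much can be gained by doing so, and what does the performance on small batches say about larger ones?

Gurushankar, Venkatesh and Grover~\cite{gvg} proposed the optimal value of this problem as a measure of unique information. In the partial information decomposition (PID) of Williams and Beer~\cite{wb}, such a measure splits each mutual information into a unique and a redundant part:
\begin{equation}\label{eq:pid}
\begin{aligned}
I(M;X)&=\UI_X+R_X,\\
I(M;Y)&=\UI_Y+R_Y.
\end{aligned}
\end{equation}
The attraction of their measure is that the unique part is carried by an actual random variable. They conjectured the \emph{Independent Sums Property}, which says that the unique information of independent sources is the sum of their unique informations. If it held, joint processing would never help.

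Additivity is a standard test for PID measures. The measure of Bertschinger et al.~\cite{broja} passes it. Rauh et al.~\cite{rauh} examined the other main proposals, and found the unique information subadditive in each case they considered. The optimization in~\cite{gvg} is also known as the utility under \emph{perfect privacy}. For one source it is known when this utility is positive~\cite{asoodeh,calmon,sreekumar}, and how to compute it by linear programming~\cite{rassouli}.

A mild failure of the conjecture can be read off from the work of Li and El Gamal~\cite{sfrl}. When $M=(X,Y)$, the unique information equals $H(X|Y)-\Psi$, where $\Psi$ is their excess functional information. They show that $\Psi$ can be positive, and that it is at most $\log_2(I(X;Y)+1)+4$ in bits. Hence $\Psi$ is not additive, but in this family the gain per copy is at most logarithmic in $I(X;Y)$. One could therefore still hope for approximate additivity, or for some weaker law relating different batches. We show that there is none.

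Our contributions are as follows.
\begin{enumerate}
\item We characterize the unique information of products of independent sources. Up to closure, non-negativity and superadditivity are the only constraints, for any number of distinct sources and any bounded number of copies of each (Theorem~\ref{thm:main}).
\item We construct sources with $X=M$ in which almost nothing can be extracted from $n$ copies, and almost all of every further copy can be extracted (Theorem~\ref{thm:threshold}).
\item We draw the consequences for PID. The two unique informations can be prescribed independently of each other, and symmetrizing the redundancy does not remove any of these behaviors (Section~\ref{sec:properties}).
\end{enumerate}

The closest results in spirit concern other quantities. The coherent and private informations of a quantum channel can be superadditive over arbitrarily many uses~\cite{cubitt,elkouss}, and quantum privacy shows extensive nonadditivity~\cite{smith}. The independence numbers of the powers of a graph can jump at prescribed places~\cite{alon}. Those works exhibit particular violations of additivity, whereas Theorem~\ref{thm:main} identifies all of them for our quantity.

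The idea of the proof is to make the optimal release solve a knapsack problem. Each source supplies one unit of its own kind of resource, and contains locks that yield a prescribed amount of information when opened. Independence from $Y$ forces the releaser to pay for every lock that it opens.

Section~\ref{sec:definitions} gives the definitions, Section~\ref{sec:results} proves the two theorems, and Section~\ref{sec:properties} treats their consequences. Four supporting lemmas are proved in the Appendix.

\section{Notation and Definitions}\label{sec:definitions}

\subsection{Notation}
All alphabets are finite, and logarithms are natural. A \emph{source} $P$ is a law of $(M,X,Y)$, and $P\otimes P'$ is the law of $((M,M'),(X,X'),(Y,Y'))$ for independent triples. We write $e_m$ for the unit mass at $m$, and $\U$ for the uniform law on a set that is clear from context. For a signed measure $\mu$, let $\mu(f)=\sum_m f(m)\mu(m)$. For probability laws, $\TV(p,q)=\sum_m(p(m)-q(m))^+$. For $K,K'\in\{\pm1\}^r$, let $\langle K,K'\rangle=\frac1r\sum_aK(a)K'(a)$.

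\subsection{Definitions of Unique Information}

\begin{definition}[Unique information~\cite{gvg}]\label{def:ui}
For a source $P$,
\[
\UI(P)=\max_{T-M-XY,\ T\indep Y} I(T;X).
\]
\end{definition}
By Carath\'eodory's theorem, $T$ may be taken to have a finite alphabet. We write $\UI_X$ for $\UI$ when it has to be distinguished from $\UI_Y$, in which $X$ and $Y$ are exchanged.

\begin{remark}
Definition~\ref{def:ui} is the TMXY measure of~\cite{gvg}. Their second measure, MYXT, is obtained by exchanging $M$ and $X$. Both theorems below therefore hold for both measures.
\end{remark}

\subsection{Frames and Designs}

Independence from $Y$ is a set of linear constraints on the posterior law of $M$ given $T$. It is convenient to specify these constraints directly.

\begin{definition}[Frame]
A \emph{frame} consists of:
\begin{itemize}
\item a finite set $\cM$ partitioned into \emph{blocks}, one of which is the \emph{main block} $\cC$;
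\item a strictly positive measure $\omega$ on $\cM$ with $\omega(\cC)=1$;
\item a linear space $F$ of real functions on $\cM$, called \emph{features}, that contains the indicator of every block.
\end{itemize}
A signed measure is \emph{null} if it annihilates $F$. A \emph{design} is a measure $\mu\ge0$ such that $\mu-\omega$ is null. Its restriction $\mu^{\cC}$ to the main block is a probability law. A \emph{scheme} is a random design $\mu_T$, with $T$ finite-valued, such that $\E\mu_T=\omega$.
\end{definition}

\begin{definition}[Model]
A \emph{model} $G$ is a frame together with a channel $W$ whose input alphabet is $\cC$. Its value is
\[
\Val(G)=\sup_{\text{schemes}}\E\, D(W\mu_T^{\cC}\,\|\,W\omega^{\cC}).
\]
\end{definition}
The expectation here is $I(T;X)$, where $X$ is the output of $W$ on an input drawn from $\mu_T^{\cC}$. Products of frames and of models are formed componentwise, with feature space $F\otimes F'$ and main block $\cC\times\cC'$. Lemma~\ref{lem:real} turns models into sources so that $\Val$ becomes $\UI$, with arbitrarily small error on any finite list of products.

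\begin{remark}[Conditioning]\label{rem:cond}
Let $\mu$ be a design of $G\otimes G'$, and let $f\ge0$ be a non-zero feature of $G'$. Then
\[
m\mapsto \frac{1}{\omega'(f)}\sum_{m'}f(m')\,\mu(m,m')
\]
is a design of $G$. This follows by applying $\mu$ to $f_0\otimes f$ for $f_0\in F$.
\end{remark}

We use two building blocks.

\begin{definition}[Index frame]
For $0<\delta\le1$, the frame $\mathsf I(d,\delta)$ has main block $[d]$ and a second block $\{\bar x:x\in[d]\}$. Its weights are $\omega(x)=1/d$ and $\omega(\bar x)=\delta/d$. Its features are spanned by the block indicators and the functions $f_x=\one_{\{x\}}-\one_{\{\bar x\}}$.
\end{definition}

\begin{definition}[Guard]
Let a frame have a block $\cK$ on which $\omega$ is the uniform probability law. Let $(\phi_g)_{g\in\cG}$ be finitely many functions $\cK\to\{0,1\}$, called \emph{tests}, whose sum is constant on $\cK$. Extend them by zero, and let $\beta_g=\omega(\phi_g)$. To \emph{guard $\cK$ with budget $\theta>0$} is to add a new block $\cG$ with weights $\omega(g)=\theta$, extend the old features by zero, and add the features $\one_{\cG}$ and
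\[
t_g=\phi_g+\one_{\{g\}},\qquad g\in\cG.
\]
\end{definition}
Note that $t_g\ge\phi_g$ and $\omega(t_g)=\theta+\beta_g$. Thus a guard limits how often any one test can fire under a design.

\section{Results}\label{sec:results}

We first record two elementary bounds.

\begin{proposition}\label{prop:laws}
For all sources $P$ and $P'$,
\begin{align*}
\UI(P\otimes P')&\ge\UI(P)+\UI(P'),\\
\UI(P\otimes P')&\le\UI(P)+I(M';X').
\end{align*}
\end{proposition}
\begin{proof}
For the first bound, process the two sources separately. For the second, let $T$ be feasible for $P\otimes P'$. Then $T$ is also feasible for $P$, and $(T,X)-M'-X'$. Hence
\begin{align*}
I(T;X,X')&\le I(T;X)+I(T,X;X')\\
&\le\UI(P)+I(M';X').\qedhere
\end{align*}
\end{proof}

Let $\cB=\{0,\dots,N\}^k$ with $k,N\ge1$. A function $u$ on $\cB$ is \emph{superadditive} if $u(\bs+\bs')\ge u(\bs)+u(\bs')$ whenever $\bs,\bs',\bs+\bs'\in\cB$. For $\bn\in\cB$, write $P^{\bn}=P_1^{\otimes n_1}\otimes\dots\otimes P_k^{\otimes n_k}$. The empty product has unique information zero.

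\begin{theorem}\label{thm:main}
For $u:\cB\to\mathbb R$, the following are equivalent.
\begin{enumerate}
\item[(a)] The function $u$ is non-negative and superadditive.
\item[(b)] For every $\epsilon>0$ there are sources $P_1,\dots,P_k$ with
\[
|\UI(P^{\bn})-u(\bn)|\le\epsilon\quad\text{for all }\bn\in\cB.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:laws} shows that (b) implies (a). Assume (a), which forces $u(0)=0$. By Lemma~\ref{lem:real}, it suffices to build models $G_1,\dots,G_k$ for which $\Val(G^{\bn})$ is arbitrarily close to $u(\bn)$ for all $\bn\ne0$.

\smallskip
\emph{Step 1: Parameters.}
Let $L=kN(N+1)^k$, and fix an integer $\ell\ge1$ with $\ell\log2\ge\max u$. Let $0<\tau<1$; it will tend to zero at the end. Choose powers of two $d_1<\dots<d_k$, and put
\[
\delta_i=d_i^{-1/(2N+2)},\qquad r_i=d_i^N.
\]
We take each $d_i$ so large, given the earlier ones, that
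\begin{gather}
4kN\delta_i(1+N\log d_i)\le\tau,\qquad \ell^3/d_i\le\tau,\label{eq:pa}\\
2(4\tau^{-3})^L\prod_{j<i}d_j^N\le\tau\sqrt{d_i},\label{eq:pb}\\
2kN\delta_i\,2^{Lr_{i-1}}\le1\qquad(i>1).\label{eq:pc}
\end{gather}
Since the $\delta_i$ decrease and $kN\delta_i\le1$, we have
\begin{equation}\label{eq:Delta}
\Delta_i:=\prod_{j\ge i}(1+\delta_j)^N-1\le2kN\delta_i.
\end{equation}
Put $\Delta_{k+1}=0$.

\smallskip
\emph{Step 2: The models.}
For $1\le s\le N$, a \emph{key frame of type $i$ and price $s$} is built as follows. Start with the single block $\cK=\{\pm1\}^{r_i}$, the uniform law, and only constant features. Then guard $\cK$ using
\begin{gather*}
\phi_g(K)=\one\{|\langle K,g\rangle|\ge\tau\},\qquad g\in\{\pm1\}^{r_i},\\
\theta=\tau^{-2}(\delta_id_i)^{-s}.
\end{gather*}
The sum of the tests is constant by symmetry. Chebyshev's inequality gives $\beta_g\le\tau^{-2}/r_i\le\theta$, so
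\begin{equation}\label{eq:testmass}
\omega(t_g)\le2\tau^{-2}(\delta_id_i)^{-s}.
\end{equation}

For $\bs\in\cB\setminus\{0\}$, the \emph{lock with label $\bs$} is the product of one key frame of type $i$ and price $s_i$ for each $i$ with $s_i>0$. Its channel takes the keys $(K_i)$ as input and repeats the following $\ell$ times independently. It draws an independent uniform \emph{address} $a_i\in[r_i]$ for each key, and outputs these addresses together with the bit
\[
\xi\prod_{i:\,s_i>0}K_i(a_i).
\]
Here $\xi\in\{\pm1\}$ is fresh noise with $H(\xi)=\log2-u(\bs)/\ell$.

Let $G_i$ be the product of $\mathsf I(d_i,\delta_i)$, with the identity channel, and one lock of every label. We say that this index frame has type $i$.

Fix $\bn\ne0$. The model $G^{\bn}$ has $n_i$ index frames of type $i$, and at most $L$ locks. Its output is $X=(Z,A,B)$. Here $Z=(Z_1,\dots,Z_k)$, with $Z_i\in[d_i]^{n_i}$, lists the indices, $A$ lists the addresses, and $B$ lists the bits. The number $|B|$ of bits is at most $\ell L$.

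\smallskip
\emph{Step 3: Lower bound.}
Pick a lock with label $\bn$. For each $i$ with $n_i>0$, assign distinct rows $h_z$ of a Hadamard matrix of order $r_i$ to the points $z\in[d_i]^{n_i}$. Let $\sigma_i$ be uniform on $\{\pm1\}^{r_i}$, and let $\kappa_i(z)=\sigma_ih_z$ be the coordinatewise product.

Each $\kappa_i(z)$ is uniform. For every value of $\sigma_i$, the vectors $\kappa_i(z)$ are orthonormal. By Bessel's inequality, any one test fires on at most $\tau^{-2}$ of them. (This is the counting step of statistical query lower bounds~\cite{blum}.) The fraction of points $z$ on which a test fires is thus at most
\[
\tau^{-2}d_i^{-n_i}=\delta_i^{n_i}\theta.
\]

By Lemma~\ref{lem:index}(a), we may apply Lemma~\ref{lem:ext} with $\gamma=\delta_i^{n_i}$ to the $n_i$ index frames of type $i$, with their constant scheme, and the key frame of type $i$ in the chosen lock. Take the independent product of the resulting schemes over $i$, and use the constant scheme on all other factors. In this scheme $T=(\sigma_i)$, and the keys of the chosen lock are $\kappa_i(Z_i)$.

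Let $B^*$ be the $\ell$ bits of that lock. Since $(T,Z)$ determines its keys,
\[
H(B^*|T,Z,A)=\ell\log2-u(\bn).
\]
Without conditioning on $T$, the keys are uniform and independent of each other and of $(Z,A)$. Fix one key of the lock, of type $i$. Its $\ell$ addresses are distinct with probability at least $1-\ell^2/r_i$, and in that case $B^*$ is uniform given $(Z,A)$. By~\eqref{eq:pa},
\begin{equation}\label{eq:lower}
\Val(G^{\bn})\ge I(T;B^*|Z,A)\ge u(\bn)-\tau.
\end{equation}

\smallskip
\emph{Step 4: Upper bound for the indices.}
For any scheme, the law $W\omega^{\cC}$ is the mean of $W\mu_T^{\cC}$. Replacing it by $\U$ in the definition of $\Val$ can therefore only increase the expectation. So it suffices to bound $D(Wq\|\U)$, where $q=\mu^{\cC}$ and $\mu$ is an arbitrary design of $G^{\bn}$.

From now on $(Z,K)\sim q$, where $K=(K_v)$ and $v$ runs over the key frames. Since $A$ is uniform and independent of $(Z,K)$,
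\begin{equation}\label{eq:split}
D(Wq\|\U)=D(q_Z\|\U)+|B|\log2-H(B|Z,A).
\end{equation}

Apply Remark~\ref{rem:cond} with main-block indicators on all factors except the index frames of type at least $i$. Lemma~\ref{lem:index}(b) then gives $\TV(q_{Z_{\ge i}},\U)\le\Delta_i$, and hence
\[
\TV(q_{Z_{\ge i}},\U\otimes q_{Z_{>i}})\le2\Delta_i.
\]
By Lemma~\ref{lem:ent}, \eqref{eq:Delta} and~\eqref{eq:pa},
\begin{equation}\label{eq:Z}
D(q_Z\|\U)=\sum_i\big[n_i\log d_i-H(Z_i|Z_{>i})\big]\le k\tau.
\end{equation}

\smallskip
\emph{Step 5: The knapsack constraint.}
Given $Z$, let $K'$ be a conditionally independent copy of $K$. Call the key frame $v$ \emph{popular} if
\[
\Pr\big(|\langle K_v,K'_v\rangle|\ge\tau\;\big|\;Z,K\big)\ge\tau.
\]
The set $\Pi$ of popular key frames is a function of $(Z,K)$. Call a lock \emph{open} if all its key frames are popular, and \emph{closed} otherwise.

We claim that, for each $i$, the popular key frames of type $i$ have total price at most $n_i$ with probability at least $1-\tau$.

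Fix a set $J$ of key frames of type $i$ with total price at least $n_i+1$. Note that $|J|\le L$. For a tuple of tests $\bg=(g_v)_{v\in J}$, let $\phi_{\bg}=\prod_{v\in J}\phi_{g_v}(K_v)$. Given $Z=z$, draw the $g_v$ independently from the conditional laws of the $K_v$. Whenever $J\subseteq\Pi$, the average of $\phi_{\bg}$ over this draw is at least $\tau^L$. Therefore
\begin{align}
\tau^Lq(J\subseteq\Pi)&\le\sum_z\max_{\bg}q(Z=z,\phi_{\bg}=1)\notag\\
&\le\prod_{j\le i}d_j^{n_j}\sum_{z'}\max_{\bg}q(Z_{>i}=z',\phi_{\bg}=1).\label{eq:union}
\end{align}

Now apply Remark~\ref{rem:cond}, keeping the index frames of type greater than $i$. Use the feature $t_{g_v}$ on each $v\in J$, and the main-block indicator on every remaining factor. By~\eqref{eq:testmass}, the $\omega$-integral of this product is at most
\[
\Theta:=(2\tau^{-2})^L(\delta_id_i)^{-(n_i+1)}.
\]
Since $t_g\ge\phi_g$, we obtain a design $\mu_{\bg}$ of the retained index frames such that
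\[
q(Z_{>i}=z',\phi_{\bg}=1)\le\Theta\,\mu_{\bg}(z').
\]
There are at most $2^{Lr_i}$ tuples $\bg$. Lemma~\ref{lem:index}(b), \eqref{eq:Delta} and~\eqref{eq:pc} give
\begin{align*}
\sum_{z'}\max_{\bg}\mu_{\bg}(z')&\le1+\sum_{\bg}\sum_{z'}(\mu_{\bg}(z')-\U(z'))^+\\
&\le1+2^{Lr_i}\Delta_{i+1}\le2.
\end{align*}
Substituting in~\eqref{eq:union}, and using $\delta_i^{-(N+1)}=\sqrt{d_i}$, we find
\[
q(J\subseteq\Pi)\le2(2\tau^{-3})^L\,d_i^{-1/2}\prod_{j<i}d_j^N.
\]
There are at most $2^L$ sets $J$, so~\eqref{eq:pb} proves the claim.

Thus, with probability at least $1-k\tau$, the labels of the open locks sum to at most $\bn$ in every coordinate. By (a), their values $u(\bs)$ then sum to at most $u(\bn)$. The sum of values never exceeds $\ell L$, so
\begin{equation}\label{eq:knapsack}
\E\sum_{\text{open locks}}u(\bs)\le u(\bn)+k\ell L\tau.
\end{equation}

\smallskip
\emph{Step 6: Closed locks reveal almost nothing.}
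We bound $H(B|Z,A)$ from below by conditioning further on $\Pi$. Given $\Pi=\pi$, split $B$ into the bits $B_o$ of the open locks and the bits $B_c$ of the closed locks. The noise is independent of $(Z,K,A)$, so
\begin{equation}\label{eq:open}
|B_o|\log2-H(B_o|Z,A,\Pi=\pi)\le\sum_{\text{open locks}}u(\bs).
\end{equation}

Let $\cS$ be a set of bit positions that meets a closed lock, and let $B_{\cS}$ be the product of those bits. Put
\[
c_{\pi,\cS}(Z,A)=\E[\one\{\Pi=\pi\}B_{\cS}\mid Z,A].
\]
Let $v\notin\pi$ be a key frame of that closed lock. Write the square of $c_{\pi,\cS}$ as an expectation over the two copies $K$ and $K'$, and average over $A$. All addresses are independent. Hence each pair consisting of a bit in $\cS$ and a key frame $v'$ of its lock contributes a factor $\langle K_{v'},K'_{v'}\rangle$. These factors, the noise means and the indicators all have absolute value at most one. Keeping one indicator and one factor belonging to $v$ gives
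\[
\E\,c_{\pi,\cS}^2\le\E\big[\one\{\Pi=\pi\}\,|\langle K_v,K'_v\rangle|\big]\le2\tau,
\]
where the last step uses that $v$ is not popular.

Conditionally on $(Z,A)$ and $\Pi=\pi$, compare the law of $B$ with the law in which $B_c$ is replaced by fresh uniform bits. Their Fourier coefficients differ only on the sets $\cS$ above, where the second law has coefficient zero. Their total variation distance is thus at most $\sum_{\cS}|\E[B_{\cS}|Z,A,\Pi=\pi]|$. Lemma~\ref{lem:ent} now yields
\begin{align}
\sum_\pi&\Pr(\Pi=\pi)\big[|B_c|\log2-H(B_c|B_o,Z,A,\Pi=\pi)\big]\notag\\
&\le(1+\ell L)\sum_{\pi,\cS}\E|c_{\pi,\cS}|\notag\\
&\le(1+\ell L)\,2^{(k+\ell)L}\sqrt{2\tau}.\label{eq:closed}
\end{align}

Combining \eqref{eq:split}, \eqref{eq:Z} and \eqref{eq:knapsack}--\eqref{eq:closed}, we obtain
\[
\Val(G^{\bn})\le u(\bn)+(1+\ell L)\big(k\tau+2^{(k+\ell)L}\sqrt{2\tau}\big).
\]
The numbers $k$, $\ell$ and $L$ do not depend on $\tau$. Together with~\eqref{eq:lower}, letting $\tau\to0$ completes the proof.
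\end{proof}

In that construction, the unique information is small compared with $I(M;X)$. The next theorem shows that the gain from joint processing can be essentially all of $I(M;X)$, and that it can be delayed for any prescribed number of copies.

\begin{theorem}\label{thm:threshold}
For every $n\ge1$ and $0<\epsilon<1$, there is a source $P$ with $X=M$ and $H(M)\ge1/\epsilon$ such that
\begin{align*}
\UI(P^{\otimes n})&\le\epsilon,\\
\UI(P^{\otimes N})&\ge(1-\epsilon)(N-n)H(M)\quad\text{for all }N>n.
\end{align*}
\end{theorem}

By Proposition~\ref{prop:laws}, the first line forces $\UI(P^{\otimes N})\le\epsilon+(N-n)H(M)$. The second line is therefore optimal up to $\epsilon$.

\begin{proof}
Let $N_1=\lceil2n/\epsilon\rceil$ and $N_0=2N_1$. It suffices to prove the second line for $N\le N_0$, with $\epsilon/2$ in place of $\epsilon$. Indeed, any larger $N$ is a sum of integers $b\in[N_1,N_0]$. Each has $b-n\ge(1-\epsilon/2)b$, and superadditivity applies.

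\smallskip
\emph{Step 1: The model.}
Let $d$ be large and $\lambda=\log d$. Set
\[
\delta=\tau=\lambda^{-2},\quad\theta=\lambda^{-2}d^{1-n},\quad m=\lceil\lambda^{2N_0+7}\rceil.
\]
Start with three blocks. The main block $[d]$ has measure $\U$. A copy $\{\bar x\}$ of it has measure $\delta\bar\U$, where $\bar\U$ is its uniform law. The third block $\cK$ consists of the $m$-element subsets of $[d]$, with the uniform law. Write $\U_K$ for the uniform law on $K\subset[d]$.

The features are spanned by the block indicators and the $d$ coordinates of the $\mathbb R^d$-valued function
\[
y(x)=e_x,\qquad y(\bar x)=\U-e_x,\qquad y(K)=\U-\U_K.
\]
Thus $\omega(y)=\U$. Now guard $\cK$ with budget $\theta$ and the tests
\[
\phi_g(K)=\one\{|\U_K(g)-\U(g)|>\tau\},\qquad g\in\{\pm1\}^d.
\]
Their sum is constant by permutation symmetry. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives
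\[
\beta_g\le\beta:=2e^{-m\tau^2/2}.
\]
For large $d$ we have $\beta\le\theta$ and $d^n\beta\le e^{-m\tau^2/4}$. Let $G$ be this frame with the identity channel.

\smallskip
\emph{Step 2: Upper bound for $n$ copies.}
Let $\mu$ be a design of $G^{\otimes n}$, and let $q=\mu^{\cC}$. Then $\mu(y^{\otimes n})=\U^{\otimes n}$. Split the left side according to the blocks of the product. The main block contributes $q$. A block with a factor $\cG$ contributes zero. Fewer than $3^n$ blocks remain.

A remaining block with a barred factor has mass at most $\delta$. Since $\|y\|_1\le2$, its contribution has $\ell_1$ norm at most $2^n\delta$.

Any other remaining block has mass one and a factor $\cK$, say the first. Let $V\in\mathbb R^{[d]^n}$ be its contribution. For $z\in[d]^{n-1}$, choose $g_z\in\{\pm1\}^d$ to match the signs of $V(\cdot,z)$. With the integral taken over this block,
\[
\|V\|_1\le\sum_z\int|\U_K(g_z)-\U(g_z)|\prod_{j=2}^n|y_j(z_j)|\,d\mu,
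\]
where $y_j$ is $y$ evaluated at the $j$th coordinate. The first factor in the integrand is at most $\tau+2\phi_{g_z}(K)$. For the term $\tau$ we use $\|y_j\|_1\le2$. For the other term we use $|y_j(z_j)|\le1$, and bound the integral by the moment of $t_{g_z}$ tensored with block indicators. This gives
\[
\|V\|_1\le2^{n-1}\tau+2d^{n-1}(\theta+\beta).
\]

Hence $\|q-\U\|_1=O(\lambda^{-2})$, with a constant depending only on $n$. By Lemma~\ref{lem:ent},
\begin{equation}\label{eq:small}
\Val(G^{\otimes n})=O(1/\lambda).
\end{equation}

\smallskip
\emph{Step 3: A codebook.}
Choose $\kappa_0(z)\in\cK$ independently and uniformly for $z\in[d]^n$, and let $J=\lceil4d/(m\tau^2)\rceil$. The probability that some test fires for at least $J$ values of $z$ is at most
\[
2^d(d^n\beta)^J\le2^de^{-d}<1.
\]
Fix a codebook for which this does not happen. For large $d$, every test then fires on a fraction of the points $z$ that is at most
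\begin{equation}\label{eq:code}
4d^{1-n}\lambda^{-2N_0-3}\le\delta^{N_0}\theta.
\end{equation}
The same holds after any permutation of $[d]$ is applied to all the codewords, because the family of tests is invariant.

\smallskip
\emph{Step 4: Lower bound for $N$ copies.}
We check the hypotheses of Lemma~\ref{lem:ext}. The measures
\[
\rho_x=\omega+\delta(e_x-\U)+\delta(e_{\bar x}-\bar\U)
\]
are designs of $G$. They average to $\omega$, and $\rho_x\ge\delta e_x$. So $G^{\otimes j}$ is $\delta^{N_0}$-pointed for $j\le N_0$. Before the guard is added, the measures
\[
\nu_K=\U_K+\delta\bar\U+e_K
\]
are designs. They average to the reference measure, and $\nu_K$ restricts to $e_K$ on $\cK$.

Start from the constant scheme on $G^{\otimes n}$, and add one copy at a time by Lemma~\ref{lem:ext}. At each step, let $\kappa(c)$ be the image of $\kappa_0(c_1,\dots,c_n)$ under a fresh uniform permutation of $[d]$. On the main block, the first $n$ coordinates stay uniform under every design produced. So~\eqref{eq:code} supplies the remaining hypothesis at every step.

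For $N\le N_0$, this gives a scheme whose main-block laws are supported on at most $d^nm^{N-n}$ points. Therefore
\begin{equation}\label{eq:large}
\Val(G^{\otimes N})\ge(N-n)\log(d/m).
\end{equation}

Finally, $\log m=O(\log\log d)$. Take $d$ large in \eqref{eq:small} and~\eqref{eq:large}, and then apply Lemma~\ref{lem:real} with $\eta$ small. The resulting source has $X=M$, and $H(M)$ is as close to $\log d$ as we wish.
\end{proof}

\section{Properties}\label{sec:properties}

\subsection{The Approximation Is Necessary}

Theorem~\ref{thm:main} is false with $\epsilon=0$, because exact zeros are preserved by products. To see this, restrict $M$ to its support. Let $\cL_X$ be the span of the functions $m\mapsto P(x|m)$, and define $\cL_Y$ likewise.

The known positivity criterion~\cite{asoodeh,calmon,sreekumar} says that $\UI(P)=0$ exactly when $\cL_X\subseteq\cL_Y$. Indeed, under this inclusion $T\indep Y$ implies $T\indep X$. If it fails, some signed measure $\sigma$ annihilates $\cL_Y$ but not $\cL_X$. The posteriors $P_M\pm c\sigma$, for small $c>0$, then define a feasible binary $T$ that depends on $X$. The inclusion is preserved by tensor products.

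\subsection{Redundancy}

Write $R(P)=I(M;X)-\UI(P)$. Proposition~\ref{prop:laws} says that $R$ is monotone and subadditive under products. For two sources there is no further linear relation, even when the mutual informations are included.

\begin{proposition}
Every homogeneous linear inequality among $I(M;X)$, $I(M';X')$, $\UI(P)$, $\UI(P')$ and $\UI(P\otimes P')$ that holds for all sources follows from Proposition~\ref{prop:laws} and $\UI\ge0$.
\end{proposition}
\begin{proof}
Let $R,R',R''$ be the redundancies of $P,P',P\otimes P'$. The five non-negative quantities
\[
\UI(P),\ \ \UI(P'),\ \ R''-R',\ \ R''-R,\ \ R+R'-R''
\]
are an invertible linear change of the five variables. It suffices to approach each coordinate ray.

Let $P'$ be trivial, and let $M=X$ be a fair bit. Taking $Y$ constant gives the first ray, and taking $Y=M$ gives the third. Exchanging $P$ and $P'$ gives the second and fourth. For the fifth, take $P'=P$ from Theorem~\ref{thm:threshold} with $n=1$, divide by $H(M)$, and let $\epsilon\to0$.
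\end{proof}

\subsection{Symmetry}

It was observed in~\cite{gvg} that $R_X$ and $R_Y$ in~\eqref{eq:pid} can differ. The usual remedy replaces both by their minimum. This gives the symmetrized unique information
\[
\UI_X^{\mathrm{sym}}=I(M;X)-\min(R_X,R_Y).
\]

\begin{proposition}
Let $u$ and $w$ be non-negative and superadditive on $\cB$, and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There are sources for which $\UI_X(P^{\bn})$ is within $\epsilon$ of $u(\bn)$ and $\UI_Y(P^{\bn})$ is within $\epsilon$ of $w(\bn)$, for all $\bn\in\cB$.
\item[(b)] There are sources for which $\UI_X^{\mathrm{sym}}(P^{\bn})$ is within $\epsilon$ of $u(\bn)$, for all $\bn\in\cB$.
\end{enumerate}
\end{proposition}
\begin{proof}
Call $Y'$ \emph{complete} in $P'$ if $\cL_{Y'}$ contains every function of $M'$. Completeness is preserved by products. If $Y'$ is complete, then $T\indep(Y,Y')$ implies $T\indep(Y,M')$. So $T$ is feasible for $P$ given each value of $M'$, and
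\[
I(T;X,X')\le I(T;X|M')\le\UI_X(P).
\]
Hence
\begin{equation}\label{eq:complete}
\UI_X(P\otimes P')=\UI_X(P).
\end{equation}

For (a), take sources $P_i$ for $u$ from Theorem~\ref{thm:main}, with error $\epsilon/2$. Append to $X$ the output of an erasure channel on $M$ with a very small positive probability of transmission. This makes $X$ complete, and changes each $\UI_X(P^{\bn})$ by at most $\epsilon/2$. Build $P_i'$ for $w$ in the same way, with $X$ and $Y$ exchanged. By~\eqref{eq:complete} and its mirror image, the sources $P_i\otimes P_i'$ have both required profiles.

For (b), tensor each $P_i$ with the following source $P'$. The variable $Y'=M'$ is uniform on $[d]$, and $X'$ is $M'$ erased with probability $1/2$. Both $X'$ and $Y'$ are complete. By~\eqref{eq:complete} and its mirror image, neither unique information changes. Each added copy of $P'$ raises $R_X$ by $\frac12\log d$ and $R_Y$ by $\log d$. For large $d$ the minimum is therefore $R_X$ throughout $\cB$, and $\UI_X^{\mathrm{sym}}=\UI_X$.
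\end{proof}

\subsection{Examples}

The following instances of Theorem~\ref{thm:main} hold up to any prescribed error.
\begin{itemize}
\item There are $k$ sources whose product has arbitrarily large unique information, while every proper subfamily has none.
\item For any graph on $k$ vertices, the unique information of each subfamily can equal the size of a maximum matching in the induced subgraph.
\item A source can have $\UI(P^{\otimes n})=\lfloor n/2\rfloor$ for all $n\le N$. The yield per record can thus fall when the batch grows.
\end{itemize}

\section{Discussion and conclusions}

The two Independent Sums conjectures of~\cite{gvg} are false, and only their easy half can be kept. Any closed condition that always holds among the unique informations of finitely many products is a consequence of non-negativity and superadditivity. By Theorem~\ref{thm:threshold}, the same information can be classified as almost entirely redundant on batches of size $n$, and as almost entirely unique on large batches. No batch size fixed in advance approximates the asymptotic rate for all sources.

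These effects come from exact independence. The penalized quantity $\max_T[I(T;X)-I(T;Y)]$, with the maximum over $T-M-XY$, is additive by the standard argument for the wiretap channel~\cite{ck}.

Several questions are not settled here. Our alphabets are very large, and the behavior on small alphabets may be more constrained. Theorem~\ref{thm:main} uses a noisy channel from $M$ to $X$, and we do not know whether it holds under the restriction $X=M$. Beyond two sources, we have not determined the joint range of the unique and mutual informations. We have also not addressed the question of Gaussian optimality raised in~\cite{gvg}.

\begin{thebibliography}{99}

\bibitem{gvg} K.~Gurushankar, P.~Venkatesh, and P.~Grover, ``Extracting unique information through Markov relations,'' arXiv:2210.14789, 2022.

\bibitem{wb} P.~L. Williams and R.~D. Beer, ``Nonnegative decomposition of multivariate information,'' arXiv:1004.2515, 2010.

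\bibitem{broja} N.~Bertschinger, J.~Rauh, E.~Olbrich, J.~Jost, and N.~Ay, ``Quantifying unique information,'' \emph{Entropy}, vol.~16, no.~4, pp.~2161--2183, 2014.

\bibitem{rauh} J.~Rauh, P.~K. Banerjee, E.~Olbrich, G.~Mont\'ufar, and J.~Jost, ``Continuity and additivity properties of information decompositions,'' arXiv:2204.10982, 2022.

\bibitem{asoodeh} S.~Asoodeh, F.~Alajaji, and T.~Linder, ``Notes on information-theoretic privacy,'' arXiv:1510.02318, 2015.

\bibitem{calmon} F.~P. Calmon, A.~Makhdoumi, M.~M\'edard, M.~Varia, M.~Christiansen, and K.~R. Duffy, ``Principal inertia components and applications,'' arXiv:1704.00820, 2017.

\bibitem{sreekumar} S.~Sreekumar and D.~G\"und\"uz, ``Optimal privacy-utility trade-off under a rate constraint,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2019.

\bibitem{rassouli} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' arXiv:1712.08500, 2017.

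\bibitem{sfrl} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.

\bibitem{cubitt} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols, D.~P\'erez-Garc\'ia, and S.~Strelchuk, ``Unbounded number of channel uses are required to see quantum capacity,'' arXiv:1408.5115, 2014.

\bibitem{elkouss} D.~Elkouss and S.~Strelchuk, ``Superadditivity of private information for any number of uses of the channel,'' arXiv:1502.05326, 2015.

\bibitem{smith} G.~Smith and J.~A. Smolin, ``Extensive nonadditivity of privacy,'' arXiv:0904.4050, 2009.

\bibitem{alon} N.~Alon and E.~Lubetzky, ``The Shannon capacity of a graph and the independence numbers of its powers,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~5, pp.~2172--2176, 2006.

\bibitem{blum} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich, ``Weakly learning DNF and characterizing statistical query learning using Fourier analysis,'' in \emph{Proc. ACM Symp. Theory of Computing}, 1994.

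\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.

\end{thebibliography}

\appendix

\subsection{Lemmas for the Constructions}

\begin{lemma}[From models to sources]\label{lem:real}
To each model $G$ with at least two blocks one can associate sources $P_\eta(G)$, $0<\eta<1$, such that for all such models $G_1,\dots,G_n$,
\[
\lim_{\eta\to0}\UI\Big(\bigotimes_jP_\eta(G_j)\Big)=\Val\Big(\bigotimes_jG_j\Big).
\]
In $P_\eta(G)$, the law of $M$ tends to $\omega^{\cC}$ as $\eta\to0$. If the channel of $G$ is the identity, then $X=M$.
\end{lemma}
\begin{proof}
Let $M$ have law $p=\psi\omega$, where $\psi=1-\eta$ on $\cC$ and $\psi=\eta/\omega(\cM\setminus\cC)$ elsewhere. Since $\psi\in F$, the space $\cL=\{f/\psi:f\in F\}$ contains the constants. Choose a basis $1,h_1,\dots,h_s$ of $\cL$ with $|h_j|\le1$, and set
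\[
\Pr(Y=(j,\pm)\mid M=m)=\frac{1\pm h_j(m)}{2s}.
\]
These functions of $m$ span $\cL$. If $M\in\cC$, let $X$ be the output of $W$. Otherwise let $X=M$, regarded as a symbol outside the output alphabet of $W$. Let $X$ and $Y$ be conditionally independent given $M$.

Now let all symbols refer to the product of $n$ such sources. A finite-valued $T$ with $T-M-XY$ is specified by its law and by posteriors $q_t$ with $\E q_T=p$. It is independent of $Y$ exactly when each $q_t-p$ annihilates $\bigotimes_j\cL_j$. Equivalently, $\mu_T=q_T/\psi$ is a scheme of the product model, where $\psi=\bigotimes_j\psi_j$.

The event $M\in\cC$ is determined by $X$, and has probability $(1-\eta)^n$ under every $q_t$. Given this event and $T=t$, the law of $M$ is $\mu_t^{\cC}$. Hence
\begin{align*}
I(T;X)={}&(1-\eta)^n\,\E D(W\mu_T^{\cC}\|W\omega^{\cC})\\
&+\big(1-(1-\eta)^n\big)\,I(T;X|M\notin\cC).
\end{align*}
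Both informations on the right lie in $[0,\log|\cM|]$. Thus $\UI$ and $\Val$ differ by at most $n\eta\log|\cM|$.
\end{proof}

Call a frame \emph{$\gamma$-pointed}, for $\gamma>0$, if there are designs $\rho_c\ge\gamma e_c$, $c\in\cC$, with $\sum_{c\in\cC}\omega(c)\rho_c=\omega$. The product of a $\gamma$-pointed and a $\gamma'$-pointed frame is $\gamma\gamma'$-pointed.

\begin{lemma}[Extension]\label{lem:ext}
Let $G$ be a $\gamma$-pointed frame with a scheme $\mu=\mu_T$. Let $G'$ be obtained from a frame $G_0$ by guarding a block $\cK$ with budget $\theta$. Suppose that $G_0$ has designs $\nu_K$, $K\in\cK$, which average to its reference measure, and that $\nu_K$ restricts to $e_K$ on $\cK$.

Let $\kappa:\cC\to\cK$ be a random map, independent of $T$, such that each $\kappa(c)$ is uniform. Suppose that, for all outcomes and all tests $g$,
\[
s_g:=\sum_{c\in\cC}\mu(c)\,\phi_g(\kappa(c))\le\gamma\theta.
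\]
Then $G\otimes G'$ has a scheme, indexed by $(T,\kappa)$, whose restriction to the main block is
\[
\sum_{c\in\cC}\mu(c)\,e_c\otimes\nu_{\kappa(c)}^{\cC'}.
\]
\end{lemma}
\begin{proof}
Define the signed measures
\[
\nu'_K=\nu_K+\sum_g(\theta+\beta_g-\phi_g(K))\,e_g.
\]
They average to $\omega'$. Each $\nu'_K-\omega'$ is null in $G'$. Indeed, the old features have the correct moments, $\nu'_K(t_g)=\theta+\beta_g$, and the mass of $\cG$ is correct because $\sum_g\phi_g$ is constant on $\cK$. Put
\begin{align*}
\tilde\mu={}&\mu\otimes\omega'+\sum_{c\in\cC}\mu(c)\,e_c\otimes(\nu'_{\kappa(c)}-\omega')\\
&+\frac1\gamma\sum_{c\in\cC}\sum_g\mu(c)\,\phi_g(\kappa(c))\,(\rho_c-\mu)\otimes e_g.
\end{align*}
Every summand after $\mu\otimes\omega'$ has a null tensor factor, so $\tilde\mu-\omega\otimes\omega'$ is null. The restriction to the main block is as stated.

The measure $\tilde\mu$ is non-negative when its second coordinate lies outside $\cG$. Its slice at $g\in\cG$ is at least
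\[
\Big(\theta-\frac{s_g}{\gamma}\Big)\mu+\sum_{c\in\cC}\mu(c)\,\phi_g(\kappa(c))\Big(\frac{\rho_c}{\gamma}-e_c\Big)\ge0.
\]
So $\tilde\mu$ is a design.

Averaging over $\kappa$, and using $\mu(\cC)=1$, gives
\[
\mu\otimes\omega'+\frac1\gamma\sum_g\beta_g\Big(\sum_{c\in\cC}\mu(c)\rho_c-\mu\Big)\otimes e_g.
\]
This is linear in $\mu$. Its average over $T$ is $\omega\otimes\omega'$, since $\sum_c\omega(c)\rho_c=\omega$.
\end{proof}

\subsection{Lemmas for the Estimates}

\begin{lemma}[Index frames]\label{lem:index}
(a) The frame $\mathsf I(d,\delta)$ is $\delta$-pointed.
(b) Every design $\mu$ of $\bigotimes_j\mathsf I(d_j,\delta_j)$ satisfies
\[
\TV(\mu^{\cC},\U)\le\prod_j(1+\delta_j)-1.
\]
\end{lemma}
\begin{proof}
For (a), take $\rho_x=(1-\delta)\U+\delta e_x+\delta e_{\bar x}$, where $\U$ is uniform on the main block.

For (b), fix $x\in\cC$. Let $\cM_x$ be the set of strings obtained from $x$ by barring at least one coordinate. The feature $\bigotimes_jf_{x_j}$ equals $1$ at $x$, equals $\pm1$ on $\cM_x$, and vanishes elsewhere. Its moment is $\U(x)\prod_j(1-\delta_j)$. Hence $\mu(x)\le\U(x)+\mu(\cM_x)$. The sets $\cM_x$ partition $\cM\setminus\cC$, which has mass $\prod_j(1+\delta_j)-1$ under every design.
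\end{proof}

\begin{lemma}\label{lem:ent}
If $V$ takes values in a set of size $d$, then
\[
\log d-H(V|V')\le(1+\log d)\,\TV(P_{VV'},\U\otimes P_{V'}).
\]
\end{lemma}
\begin{proof}
For $0\le h\le d$ we have $h\log h\le(1+\log d)(h-1)^+$. This is clear for $h\le1$. For $h\ge1$ it follows from $h\log h=(h-1)\log h+\log h$. Apply it to $h=d\,P(v|v')$ and integrate against $\U\otimes P_{V'}$.
\end{proof}

\end{document}
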